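# The Convergence Threshold of a Parallel Relaxation Method for Gaussian Problems with Interval Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugimoto, Fukushima and Ibaraki observed that their parallel method for interval constraints speeds up as its relaxation parameter $\omega$ grows, until it breaks down at a problem-dependent threshold. We study this threshold for the projection onto $m$ symmetric interval constraints in $R^n$ with a dense Gaussian matrix, when $m/n$ tends to a constant. The model includes the Gaussian lasso, for which the method is iterative soft thresholding.

We find the limiting extreme eigenvalues of the Gram matrix of the active constraints, and from them an explicit number $\omega^*$. With probability tending to one, each fixed $\omega<\omega^*$ gives linear convergence at a rate independent of $n$, after a bounded number of short warm-up steps, while all but countably many $\omega>\omega^*+\varepsilon$ fail. No warm-up is needed if the projected point is independent of the matrix, the intervals are comparable and not narrow, and the initially violated constraints have small total weight. Even then, $\omega^*$ can exceed the classical bound by an arbitrarily large factor. For narrow intervals, the warm-up cannot in general be omitted.

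**Key Words.** Interval constraints, Jacobi method, relaxation parameter, lasso, random matrix, phase transition.

## 1 Introduction

We are concerned with the projection problem

$$\text{minimize }\ \tfrac12\|x-x^0\|^2\quad\text{subject to }\ -\delta\le Ax\le\delta, \tag{1}$$

where $A$ is an $m\times n$ matrix with rows $a_i^T$ and $\delta>0$. Its dual, with one variable per interval, is the weighted lasso

$$\text{minimize }\ \Phi(u)=\tfrac12\|x^0-A^Tu\|^2+\sum_i\delta_i|u_i|. \tag{2}$$

Row-action methods for (1) go back to Hildreth [11] and to Herman and Lent [10]. Sugimoto, Fukushima and Ibaraki [16] gave a version that updates all dual variables at once. They proved that it converges when $\omega$ is below a bound obtained from diagonal dominance. In experiments with random $A$ and $\delta$, they saw nearly linear convergence that improved with $\omega$ and then ceased abruptly. They did not identify the value at which this happens.

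Existing theory only brackets that value. Put $G=AA^T$ and $D=\operatorname{diag}G$. Convergence is guaranteed for $\omega<2/\lambda_{\max}(D^{-1}G)$ [7]. Near the solution, the iteration is governed by the submatrix $G_{SS}$ of the active constraints [12], which permits larger steps. Ablin et al. [1] exploited this fact and estimated the gain from the Marchenko–Pastur law, for a set $S$ drawn independently of $A$. Oymak, Recht and Soltanolkotabi [14] gave sufficient conditions for projected gradient methods with large steps to approach a signal up to the noise level.

Two difficulties remain. The true active set depends on $A$. Moreover, above the classical bound $\Phi$ need not decrease, and local linearization is valid only in a neighborhood that shrinks with $n$.

In this paper, we treat both difficulties for Gaussian $A$ with $m/n\to\rho$. The following statements hold with probability tending to one.

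1. The extreme eigenvalues of $G_{SS}$ approach explicit limits $\lambda_\pm$. The Marchenko–Pastur prediction for $\lambda_+$ is right in one phase and can be wrong by an arbitrarily large factor in another (Theorem 3.1 and Section 4).
2. If a bounded warm-up is allowed, then $\omega^*=2/\lambda_+$ is the convergence threshold, apart from countably many values of $\omega$ (Theorem 3.2).
3. Under the restrictions (14), which allow arbitrarily large $\rho$, the same is true of the unmodified method of [16] (Theorem 3.3). Some restriction is necessary (Theorem 4.1).

The scalar equations (3) below are the known lasso equations [4, 13]. Our two-step energy adapts a device from the theory of symmetric threshold networks [8]. Conditioning by a Kac–Rice formula was used for smooth objectives in [2], to find the bulk spectrum of the Hessian, and in [6], together with Gaussian comparison. I am not aware of earlier results that give the extreme eigenvalues of $G_{SS}$ or a sharp convergence threshold in this model.

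Section 2 describes the algorithm, the model and the number $\omega^*$. Section 3 contains the convergence theorems, Section 4 gives examples, and Section 5 lists what remains open.

## 2 Parallel Relaxation Method

Let $\alpha_i=\|a_i\|^2$, and write mid for the median.

**Algorithm 2.1.**

*Initialization:* Set $(x^{(0)},u^{(0)}):=(x^0,0)$. Choose $\omega>0$, $\theta\in(0,1]$ and an integer $k_0\ge0$.

*Iteration $k$:* Let $\omega_k=\theta\omega$ if $k<k_0$, and $\omega_k=\omega$ otherwise.

(i) For all $i$, set
$$u_i^{(k+1)}:=u_i^{(k)}-\operatorname{mid}\Big\{u_i^{(k)},\ \omega_k\frac{\delta_i-a_i^Tx^{(k)}}{\alpha_i},\ \omega_k\frac{-\delta_i-a_i^Tx^{(k)}}{\alpha_i}\Big\}.$$

(ii) Set $x^{(k+1)}:=x^0-A^Tu^{(k+1)}$.

The first $k_0$ iterations are the *warm-up*. The method of [16] is the case $k_0=0$.

We assume the following throughout.

- $m/n\to\rho\in(0,\infty)$, and the entries of $A$ are independent $N(0,1/n)$ variables.
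- The pairs $(\delta_i,\bar u_i)$ are independent samples from a fixed law with bounded support, and $0<\delta_-\le\delta_i\le\delta_+$.
- $x^0=A^T\bar u+rz$, where $r>0$ is fixed and $z\sim N(0,I_n)$.
- $A$, $(\delta,\bar u)$ and $z$ are independent.

The case $\bar u=0$ is a Gaussian analogue of the test problems in [16]. General $\bar u$ gives the usual regression model for the lasso. We fix $\theta=\frac12(1+\sqrt\rho)^{-2}$ and abbreviate "with probability tending to one" to w.h.p. Recall that $\|D-I\|\to0$ and $\|A\|\to1+\sqrt\rho$ in probability.

Almost surely, any $n$ or fewer rows of $A$ are linearly independent and no point lies on more than $n$ constraint hyperplanes. Also, $x^0$ has a density given the other data. Hence the solutions $x^*$ and $u^*$ are almost surely unique and strictly complementary. With $\xi=Ax^*$ and $S=\{i:u_i^*\ne0\}$, this means that $\xi_i=\delta_i\operatorname{sign}u_i^*$ on $S$ and $|\xi_i|<\delta_i$ off $S$. The submatrix $A_S$ has full row rank.

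To define the threshold, let $(\delta,\bar u)$ denote a single sample and let $Z\sim N(0,1)$ be independent of it. For $p,s>0$, put
$$\tau=\delta/p,\qquad Y=Z+\bar u/s,\qquad T=\operatorname{mid}\{Y,-\tau,\tau\}.$$
Let $(p,s)$ solve

$$\frac ps=1-\rho\,\mathbb P(|Y|>\tau),\qquad \frac{r^2}{s^2}=1-\rho\,\mathbb E(Z-T)^2. \tag{3}$$

Lemma 3.2 shows that there is exactly one solution. Define $\beta\in(0,1)$ by $\beta^2=\rho\,\mathbb P(|Y|>\tau)$. Choose $\bar\zeta,\bar w\in R^2$ with Gram matrix
$$\rho\,\mathbb E\left[\begin{pmatrix}T^2&T(Z-T)\\ T(Z-T)&(Z-T)^2\end{pmatrix};\ |Y|>\tau\right].$$
For $\eta\in R^2$ and $t\in R$ with $\|\eta\|^2+t^2\le1$, set

$$F(\eta,t)=(\bar\zeta^T\eta)^2+\Big(\sqrt{1-(\bar w^T\eta)^2}+\beta t\Big)^2. \tag{4}$$

Let $\lambda_+$ and $\lambda_-$ be the maximum and minimum of $F$ on the sphere $\|\eta\|^2+t^2=1$, and define
$$\omega^*=2/\lambda_+ .$$

Since $\|\bar w\|^2\le1-r^2/s^2$, the square root in (4) is at least $\max\{|t|,r/s\}$. Thus $\lambda_->0$ and $F$ increases with $t$. In particular, $\lambda_-\le F\le\lambda_+$ on the whole ball. Taking $\eta=0$ gives $\lambda_+\ge(1+\beta)^2$.

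## 3 Convergence Theorems

We first reduce convergence to an inequality for pairs of dual vectors. We then describe the law of $G$ given the solution, and use this description to verify the inequality.

### 3.1 A deterministic criterion

Write $\|y\|_D^2=y^TDy$, and define
$$b(u)=\sum_i(\delta_i|u_i|-\xi_iu_i)\ge0,\qquad N(u)=\|u-u^*\|_D^2+b(u).$$
For a pair $u,u'$, let $d=(u-u')/2$ and $\sigma=(u+u')/2-u^*$, and set

$$H(u,u')=\frac2\omega\|d\|_D^2-d^TGd+\sigma^TG\sigma+\frac{b(u)+b(u')}2. \tag{5}$$

We also use the energy $W(u,u')=H(u,u')+\frac12(b(u)+b(u'))$. Expansion about $u^*$ shows that

$$W(u,u')+2\Phi(u^*)=\frac{\|u-u'\|_D^2}{2\omega}+(x^0-A^Tu)^T(x^0-A^Tu')+\sum_i\delta_i(|u_i|+|u_i'|). \tag{6}$$

In particular, $W(u,u)=2(\Phi(u)-\Phi(u^*))$. One iteration with parameter $\omega$ sends $u$ to the minimizer $u^+$ of $W(u,\cdot)$. Since $W$ is symmetric, $W(u^{(k)},u^{(k+1)})$ is nonincreasing for every constant $\omega>0$.

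**Lemma 3.1.** *Run the iteration with constant $\omega$ from any $u^{(0)}$. Put $W_0=W(u^{(0)},u^{(0)})$ and $N_0=\|u^{(0)}-u^*\|_D^2+(2+3\omega)W_0$. Suppose that, for some $c>0$ and $N_1>N_0$,*

$$H(u,u')\ge c\,(N(u)+N(u'))\quad\text{whenever }N(u),N(u')\le N_1. \tag{7}$$

*Then $N(u^{(k)})\le CN_0q^k$, where $C$ and $q<1$ depend only on $c$ and $\omega$.*

*Proof.* Let $V(u)=\|u-u^*\|_D^2/(2\omega)+b(u)/2$. Strong convexity gives
$$W(u,u^*)\ge W(u,u^+)+\|u^+-u^*\|_D^2/(2\omega),$$
which rearranges to

$$H(u,u^+)+V(u^+)\le V(u). \tag{8}$$

Set $u^{(-1)}=u^{(0)}$. Assume that $N(u^{(j)})\le N_0$ and $V(u^{(j)})\le V(u^{(0)})$ for $j\le k$. This holds for $k=0$, because $b(u^{(0)})\le W_0/2$.

Both $W(u^{(k)},\cdot)$ and $H(u^{(k)},\cdot)+V$ are convex. By checking the endpoints, we see that every $u'$ on the segment from $u^{(k-1)}$ to $u^{(k+1)}$ satisfies
$$W(u^{(k)},u')\le W_0,\qquad H(u^{(k)},u')+V(u')\le W_0+V(u^{(0)}).$$
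If $N(u')\le N_1$, then $H(u^{(k)},u')\ge0$. The two bounds then give
$$b(u')\le2W_0,\qquad \|u'-u^*\|_D^2\le\|u^{(0)}-u^*\|_D^2+3\omega W_0,$$
so that $N(u')\le N_0$.

Thus $N$ takes no value in $(N_0,N_1]$ on the segment. By continuity, $N(u^{(k+1)})\le N_0$. Now (7) and (8) yield $V(u^{(k+1)})\le V(u^{(k)})-cN(u^{(k)})$. This completes the induction. It also gives the rate, since $V$ and $N$ are comparable. □

### 3.2 The matrix conditioned on the solution

Put $e=u^*-\bar u$, $p_n=\|x^*\|/\sqrt n$ and $s_e=(r^2+\|e\|^2/n)^{1/2}$. Let $s_n$ be $s_e$ rounded up to a multiple of $1/n$, and let $v=\xi/p_n+e/s_n$. Define
$$\tau_i=\delta_i/p_n,\qquad Y_i=v_i+\bar u_i/s_n,\qquad T_i=\operatorname{mid}\{Y_i,-\tau_i,\tau_i\}.$$
The optimality conditions become

$$\xi_i=p_nT_i,\qquad u_i^*=s_n(Y_i-T_i). \tag{9}$$

Let $\tilde A$ be the $m\times(n-1)$ matrix of the restriction of $A$ to $(x^*)^\perp$, in an orthonormal basis depending measurably on $x^*$. Set
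$$\zeta=\frac{\xi}{p_n\sqrt n},\qquad w=\frac e{s_e\sqrt n},\qquad\Sigma=I-ww^T,\qquad B=\Sigma^{-1/2}\tilde A.$$
Then

$$G=\zeta\zeta^T+\Sigma^{1/2}BB^T\Sigma^{1/2}. \tag{10}$$

We compare the true law of these objects with the following *reference law*. The numbers $p_n,s_n$ are deterministic. The data $(\delta,\bar u)$, a vector $v\sim N(0,I_m)$ and a matrix $B$ of independent $N(0,1/n)$ entries are drawn independently. All other quantities are computed from (9), (10) and the definitions above. We say that an event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-j})$ for every $j$.

**Lemma 3.2.** *System (3) has a unique solution, and $(p_n,s_n)\to(p,s)$ in probability. Suppose that a property of $(p_n,s_n,\delta,\bar u,v,B)$ holds w.o.p. under the reference law, for every deterministic sequence $(p_n,s_n)\to(p,s)$. Then it holds w.h.p. under the true law.*

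*Proof.* We work on the event $\Omega$ that $\|A\|\le C$ and $1\le\|x^0\|\le C\sqrt n$, which holds w.h.p. We have $\|x^*\|\le\|x^0\|$ and $\delta_-\|u^*\|_1\le\Phi(0)$. Also, either $x^*=x^0$ or some constraint is active. Hence, after enlarging $C$,
$$1/(C\sqrt n)\le p_n\le C,\qquad r\le s_n\le C\sqrt n.$$

*Step 1: an exact density.* Fix $(\delta,\bar u)$, a set $S$ of size $k\le n$, and the signs of $\xi_S$. On this pattern, the law of $(A,x^*,u_S^*)$ is

$$\det(G_{SS})\ \varphi_r(x+A^Te)\ f_x(\xi_S)\ \mathbf 1\{|a_i^Tx|<\delta_i,\ i\notin S\}\ \mathbb P(dA\mid A_Sx=\xi_S)\,dx\,du_S. \tag{11}$$

Here $\varphi_r$ is the density of $rz$, $f_x$ is the density of $A_Sx$, and $u_S$ ranges over the orthant given by the signs.

To see this, note that the map $(x,u_S)\mapsto x+A_S^Tu_S$, with $x$ in the affine space $A_Sx=\xi_S$, has Jacobian $(\det G_{SS})^{1/2}$. The coarea formula supplies a second such factor when the integral over that space is averaged over $A$. This last identity holds for almost every right-hand side $\xi_S$, and hence, by rotation and scaling, for every nonzero one. The case $S=\emptyset$ is immediate.

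*Step 2: comparison with the reference law.* Fix values $p',s'$ of $p_n,s_n$, and put
$$\chi=p'/s',\qquad\chi_0=1-k/n,\qquad t=\xi^Te/(np'^2).$$
For fixed $x$ of norm $p'\sqrt n$, the vector $Ax\sim N(0,p'^2I)$ is independent of $\tilde A$. Moreover,
$$\|x+A^Te\|^2=np'^2(1+t)^2+\|\tilde A^Te\|^2.$$
The factors in (11) can now be evaluated as follows.

(a) In polar coordinates, $(2\pi r^2)^{-n/2}dx$ contributes at most $n^C(p'/r)^n\exp(n/2)\,dp'$.

(b) The weight $\exp(-\|\tilde A^Te\|^2/2r^2)$ turns the law of $\tilde A$ into $(r/s_e)^{n-1}$ times the law of $\Sigma^{1/2}B$ with $B$ Gaussian.

(c) Change variables from $(\xi_{S^c},u_S)$ to $v$. Different patterns fill disjoint regions of $R^m$. With $\varphi_1$ the standard Gaussian density on $R^m$, the density of $\xi$ contributes
$$\chi^{-k}\varphi_1(\xi/p')\,dv=\chi^{-k}\exp\Big(n\chi t+n\frac{s_e^2-r^2}{2s'^2}\Big)\varphi_1(v)\,dv.$$

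(d) For Gaussian $B$ and $k\ge1$, whiten the rows indexed by $S$ and rotate $\Sigma_{SS}^{-1/2}\zeta_S$ to a coordinate axis. Gram–Schmidt orthogonalization shows that $\det G_{SS}$ has the law of
$$\det(\Sigma_{SS})\Big(\zeta_S^T\Sigma_{SS}^{-1}\zeta_S+\frac{X_{n-k}}n\Big)\prod_{j=n-k+1}^{n-1}\frac{X_j}n,$$
where the $X_j$ are independent chi-square variables with $j$ degrees of freedom. Its mean is at most
$$n^C\frac{n!}{(n-k)!\,n^k}\le n^{C+1}\exp\big(-n\chi_0\log\chi_0-n(1-\chi_0)\big).$$
Let $J$ be the determinant divided by its mean over $B$, with $J=1$ if $k=0$. Then $\mathbb E_BJ^2\le\prod_{j=1}^{n-1}(1+2/j)\le n^2$.

Multiply these factors by the remaining weight $\exp(-np'^2(1+t)^2/2r^2)$. Since $s_e/s'=1+O(1/n)$, the total exponent is $O(1)$ plus $n$ times
$$\chi_0\log\frac\chi{\chi_0}+\chi_0-\chi-\frac12\Big(\frac{p'(1+t)}r-\frac r{s'}\Big)^2\ \le\ -(\sqrt\chi-\sqrt{\chi_0})^2.$$
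There are only polynomially many values of $s'$. Hence every event $\mathcal E$ of the kind considered satisfies

$$\mathbb P(\Omega\cap\mathcal E)\le n^C\sup_{p',s'}\ \mathbb E_{p',s'}\Big[J\exp\big(-n(\sqrt\chi-\sqrt{\chi_0})^2\big);\ \mathcal E,\ k\le n,\ |s_e-s'|\le\tfrac1n\Big], \tag{12}$$

where the expectation is taken under the reference law.

*Step 3: identification of the limit.* Under the reference law, Bernstein's inequality gives exponential concentration of $k/n$ and of $\|e\|^2/(ns'^2)=n^{-1}\sum_i(v_i-T_i)^2$, uniformly in $p',s'$. By (12), the true pair $(p_n,s_n)$ therefore satisfies (3) up to errors that tend to zero in probability.

The equations extend continuously to $(p,1/s)\in[0,C]\times[0,1/r]$. At $p=0$, the first reads $0=1$. Gaussian integration by parts gives
$$\mathbb EZ(Z-T)=\mathbb P(|Y|>\tau).$$
When $Y=Z$ and $p>0$, this exceeds $\mathbb E(Z-T)^2$, which excludes $1/s=0$. By compactness, (3) has a solution with $p>0$ and $s<\infty$, and $(p_n,s_n)$ approaches the solution set.

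As in [13], every solution is a stationary point of
$$\frac p2\Big(s+\frac{r^2}s\Big)-\frac{p^2}2+\rho\,\mathbb E\min_{y\in R}\Big\{\frac{py^2}{2s}-pZy+\delta|\bar u+y|\Big\}.$$
Indeed, the inner minimizer is $s(Z-T)$, and both derivatives vanish by (3) and the preceding identity. This function is strictly convex in $s$ and strictly concave in $p$. The solution is therefore unique.

Finally, restrict (12) to a slowly shrinking neighborhood of $(p,s)$. The bound $\mathbb E[J;\mathcal E]\le n\,\mathbb P(\mathcal E)^{1/2}$ gives the last assertion. □

### 3.3 Spectrum of the active constraints

Under the reference law, let $g\sim N(0,I_m)$ be independent of everything else. Define
$$Q_\pm(y)=(\zeta^Ty)^2+\Big(\sqrt{\|y\|^2-(w^Ty)^2}\pm|g^Ty|/\sqrt n\Big)_+^2 .$$
These functions depend only on $\|y\|$ and on the three *moments* $\zeta^Ty$, $w^Ty$ and $g^Ty/\sqrt n$.

**Lemma 3.3.** *Let $K$ be a compact subset of the ball of radius $R$, and let $\psi$ be continuous on $K$. All three may depend on $(\delta,\bar u,v)$. Under the reference law, the following hold for each $\varepsilon>0$.*

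*(i) If $Q_+\le\psi$ on $K$ w.o.p., then $y^TGy\le\psi(y)+\varepsilon R^2$ on $K$ w.o.p.*

*(ii) If $Q_-\ge\psi$ on $K$ w.o.p., then $y^TGy\ge\psi(y)-\varepsilon R^2$ on $K$ w.o.p.*

*Proof.* Condition on $(\delta,\bar u,v)$ and scale so that $R=1$. Write $\hat y=\Sigma^{1/2}y$ and $\psi_1=(\psi-(\zeta^Ty)^2)_+^{1/2}$. Let $g'\sim N(0,I_{n-1})$ be independent of $g$. The inequalities of Slepian (upper sign) and Gordon (lower sign) [9] give
$$\mathbb P\Big(\max_{K}\pm(\|B^T\hat y\|-\psi_1)>\varepsilon\Big)\le2\,\mathbb P\Big(\max_{K}\Big[\pm\Big(\frac{\|g'\|\|\hat y\|}{\sqrt n}-\psi_1\Big)+\frac{g^T\hat y}{\sqrt n}\Big]\ge\varepsilon\Big).$$
Here one compares $\sqrt n\,\hat y^TBh+\|\hat y\|g_0$ with $\|\hat y\|g'^Th+g^T\hat y$, for $\|h\|=1$. The factor 2 removes the auxiliary standard normal variable $g_0$.

Up to any fixed error, $\|g'\|/\sqrt n$ may be replaced by 1 w.o.p. Likewise $g^T\hat y/\sqrt n$ may be replaced by $g^Ty/\sqrt n$, because $I-\Sigma^{1/2}$ has rank at most one and norm at most one. In case (ii), restrict $K$ to $\{\psi_1\ge\varepsilon\}$, since elsewhere $\|B^T\hat y\|\ge\psi_1-\varepsilon$ trivially.

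The hypothesis now makes the right-hand probability negligible after averaging over $(\delta,\bar u,v)$. Since $\|B\|$ is bounded w.o.p., we may square, apply (10) and rename $\varepsilon$. □

**Theorem 3.1.** *In probability,*
$$|S|/n\to\beta^2,\qquad\lambda_{\max}(G_{SS})\to\lambda_+,\qquad\lambda_{\min}(G_{SS})\to\lambda_-.$$
*Moreover, for each $\varepsilon>0$ there is an $\varepsilon'>0$ such that, w.h.p., every $y$ with at most $\varepsilon'n$ nonzero entries outside $S$ satisfies*
$$(\lambda_--\varepsilon)\|y\|^2\le y^TGy\le(\lambda_++\varepsilon)\|y\|^2.$$

*Proof.* By Lemma 3.2, we may work under the reference law. There $|S|/n$ is close to $\beta^2$ w.o.p. By (3), the Gram matrix of $\zeta_S,w_S,g_S/\sqrt n$ is close w.o.p. to that of $(\bar\zeta,0),(\bar w,0),(0,0,\beta)\in R^3$.

Off $S$, the entries of $\zeta$ and $w$ are $O(n^{-1/2})$. If $\varepsilon'$ is small, the largest $\varepsilon'n$ of the $g_i^2$ sum to an arbitrarily small multiple of $n$, w.o.p. Hence the moments of every admissible unit vector $y$ are close to $(\bar\zeta^T\eta,\bar w^T\eta,\beta t)$ for some $(\eta,t)$ in the unit ball. So $Q_\pm(y)$ is close to $F(\eta,\pm|t|)$. We obtain, w.o.p. and for all admissible $y$,

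$$(\lambda_--\varepsilon)\|y\|^2\le Q_-(y)\le Q_+(y)\le(\lambda_++\varepsilon)\|y\|^2. \tag{13}$$

Lemma 3.3 gives the second assertion of the theorem.

It remains to approximate each value $F(\eta,t)$ on the sphere by a Rayleigh quotient of $G_{SS}$. By continuity, we may assume $\eta\ne0$. In a plane of $R^S$ containing $\zeta_S$ and $w_S$, choose $y_0$ independently of $B$, with
$$\|y_0\|=\|\eta\|,\qquad\zeta^Ty_0\to\bar\zeta^T\eta,\qquad w^Ty_0\to\bar w^T\eta.$$
Let $\mathcal H$ be the orthogonal complement of that plane in $R^S$. Then $\Sigma$ is the identity on $\mathcal H$, and the unit vector $q_0$ in the direction of $\Sigma^{1/2}y_0$ is orthogonal to $\mathcal H$.

Bidiagonalize the Gaussian matrix $B^T$ on $\operatorname{span}(q_0)\oplus\mathcal H$, starting from $q_0$ as in [15]. This produces orthonormal vectors $q_1,q_2,\ldots\in\mathcal H$ and orthonormal vectors $h_0,h_1,\ldots$ with
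$$B^Tq_j=\mu_jh_j+\nu_jh_{j-1},\qquad\nu_0=0.$$
The variables $n\mu_j^2$ and $n\nu_j^2$ are chi-square with $n-1-j$ and $|S|-1-j$ degrees of freedom, the latter for $j\ge1$. For fixed $j$, the coefficients therefore concentrate at 1 and $\beta$.

Put $a=(1-(\bar w^T\eta)^2)^{1/2}>|t|$, and take
$$y=y_0+\|\Sigma^{1/2}y_0\|\sum_{j=1}^{j_0}(t/a)^jq_j.$$
Note that $\|\Sigma^{1/2}y_0\|^2\to a^2-t^2$. Let $n\to\infty$ and then $j_0\to\infty$. Summing geometric series gives $\|y\|\to1$ and $\|B^T\Sigma^{1/2}y\|\to a+\beta t$. By (10), $y^TGy\to F(\eta,t)$. □

### 3.4 The threshold with a bounded warm-up

**Theorem 3.2.** *The following hold for the model of Section 2.*

*(i) For each $\omega\in(0,\omega^*)$, there are constants $k_0$, $C$ and $q<1$, independent of $n$, such that w.h.p.*
$$\|x^{(k)}-x^*\|^2+\|u^{(k)}-u^*\|^2\le Cnq^k\quad\text{for all }k\ge k_0.$$
*The error eventually follows a linear iteration whose spectral radius tends in probability to $\max\{1-\omega\lambda_-,\ \omega\lambda_+-1\}$.*

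*(ii) For each $\varepsilon>0$, w.h.p. the following is true. For every $k_0\ge0$ and all but countably many $\omega>\omega^*+\varepsilon$, the sequence $\{x^{(k)}\}$ does not converge to $x^*$.*

*Proof.* Suppose first that $x^{(k)}\to x^*$. For $i\notin S$, the strict slack eventually reduces $|u_i^{(k)}|$ by at least a fixed amount per step, until it vanishes. Since $A_S$ has full row rank, $u^{(k)}\to u^*$. From some step on, the error is supported on $S$ and is multiplied by $I-\omega D_{SS}^{-1}G_{SS}$. Theorem 3.1 gives the limit of its spectral radius.

(ii) Let $y$ be an eigenvector for the largest eigenvalue $\lambda$ of $D_{SS}^{-1}G_{SS}$, extended by zero off $S$. Since $x^0$ has a conditional density, $y^TDu^*\ne0$ almost surely. If $\omega\lambda>2$, convergence requires $y^TD(u^{(k)}-u^*)=0$ for some $k$.

Fix $k_0$, $k$ and the branches taken by all the medians. Then $u^{(k)}$ is a polynomial in $\omega$ that vanishes at $\omega=0$. The required equation thus has finitely many roots. There are countably many such choices, and $\lambda\to\lambda_+$.

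(i) We show that (7) holds w.h.p. with $N_1=\varepsilon_1n$, for some constant $\varepsilon_1>0$. Choose $\varepsilon$ with $\lambda_++3\varepsilon<2/\omega$ and $3\varepsilon<\lambda_-$, and take $\varepsilon'$ from Theorem 3.1. By Lemma 3.2, there is a $t_0>0$ such that, w.h.p., at most $\varepsilon'n/2$ indices off $S$ have $\delta_i-|\xi_i|<t_0$.

For $N(u),N(u')\le\varepsilon_1n$, put
$$I=\{i\notin S:\ \delta_i-|\xi_i|\ge t_0,\ |u_i|+|u_i'|\le t_1\}.$$
Given $t_1>0$, a small enough $\varepsilon_1$ leaves at most $\varepsilon'n$ indices outside $S\cup I$. Also,
$$\|d_I\|^2+\|\sigma_I\|^2\le(t_1/t_0)(b(u)+b(u')).$$
Apply Theorem 3.1 to $d-d_I$ and $\sigma-\sigma_I$. Since $\|G\|$ is bounded, we get
$$d^TGd\le(\lambda_++2\varepsilon)\|d\|^2+C_\varepsilon\|d_I\|^2,\qquad\sigma^TG\sigma\ge(\lambda_--2\varepsilon)\|\sigma\|^2-C_\varepsilon\|\sigma_I\|^2.$$
Choose $t_1=t_0/(4C_\varepsilon)$. Then (5) gives (7).

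During the warm-up, $\theta\omega\lambda_{\max}(D^{-1}G)\le1$ w.h.p. The standard proximal gradient estimate [5, Theorem 3.1], in the norm $\|\cdot\|_D$, gives
$$\Phi(u^{(k_0)})-\Phi(u^*)\le\frac{\|u^*\|_D^2}{2\theta\omega k_0}\le\frac{Cn}{k_0},$$
where $\|u^*\|^2=O(n)$ by Lemma 3.2. Taking $u'=u$ in (7) shows that $\Phi(u)-\Phi(u^*)\ge cN(u)$ whenever $N(u)\le\varepsilon_1n$. By convexity, $\Phi(u)-\Phi(u^*)\ge c\varepsilon_1n$ elsewhere. For large $k_0$, we therefore have $N(u^{(k_0)})\le Cn/(ck_0)$, and Lemma 3.1 applies with starting point $u^{(k_0)}$. □

### 3.5 The threshold without warm-up

Let $\bar u=0$, and define
$$\ell=\rho\,\mathbb E[Z^2;\ r|Z|>\delta].$$
This is the limit of $\sum(a_i^Tx^0)^2/\|x^0\|^2$, where the sum runs over the constraints violated by $x^0$. We shall assume

$$\bar u=0,\qquad\max\{r,\delta_+\}\le\kappa\delta_-,\qquad\ell\le\ell_0(\kappa), \tag{14}$$

where $\ell_0(\kappa)>0$ depends only on $\kappa\ge1$.

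We now need (7) on a region that contains the starting point. An oscillation of this size moves inactive variables, which increases $d^TGd$. It also drives small active variables across zero, which is penalized. We show that the second effect outweighs the first. To measure both, define $\pi(y)=\sum_i\pi_i(y_i)$ by
$$\pi_i(t)=\begin{cases}2(\delta_i-|\xi_i|)\,|t|,&i\notin S,\\ \min\{(|t|-|u_i^*|)_+^2,\ \delta_i(|t|-|u_i^*|)_+\},&i\in S.\end{cases}$$
Every pair $u,u'$ satisfies

$$\pi(d)\le\|\sigma\|^2+b(u)+b(u'). \tag{15}$$

Off $S$, this follows from $|u_i|+|u_i'|\ge2|d_i|$. On $S$, coordinate $i$ contributes at least $\sigma_i^2+2\delta_i(|d_i|-|u_i^*|-|\sigma_i|)_+$ to the right-hand side, and we minimize over $\sigma_i$.

**Lemma 3.4.** *For each $\kappa\ge1$, there is an $\ell_0(\kappa)>0$ such that (14) implies $\lambda_+\le2$ and the following statement. For each $\varepsilon>0$, w.h.p. every $y$ in*
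$$K=\{y:\|y\|^2+\pi(y)\le24\|u^*\|^2\}$$
*satisfies*

$$\tfrac13\|y\|^2-\tfrac1{100}\pi(y)-\varepsilon n\ \le\ y^TGy\ \le\ \lambda_+\|y\|^2+\tfrac1{100}\pi(y)+\varepsilon n. \tag{16}$$

*Proof.* Scale $r$ and $\delta$ together so that $s=1$. Since $Y=Z$, we have $\|\bar w\|^2=\rho\,\mathbb E(Z-T)^2<\beta^2$. Hence (3) gives $p=1-\beta^2\le r$, and so $\tau\ge\delta/r\ge1/\kappa$. It follows that

$$\beta^2\le\ell,\qquad\|\bar\zeta\|^2\le\ell,\qquad\beta^2\le\lambda_+-1\le2\sqrt\ell+2\ell. \tag{17}$$

Assume $\ell\le1/9$, so that $\lambda_+\le2$ and $p\ge1/2$. The constants $C_1,C_2\ge1$ and $c_0>0$ below depend only on $\kappa$. We work under the reference law. Call a vector $f=c_1g+c_2\xi+c_3u^*$ a *field*; the fields form the span of $g,\zeta,w$. Let $L\ge1$ be a constant to be chosen.

*Step 1: bounds on the coefficients.* With $U=|Z|-\tau$, we have
$$\frac{\|f_S\|^2}n\to\rho\,\mathbb E[c_1^2+(c_2\delta+c_3U)^2;\ U>0],\qquad\frac{\|u^*\|^2}n\to\rho\,\mathbb E[U^2;\ U>0].$$
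Given $\delta$ and $U>0$, the variable $\tau U$ has density proportional to $\exp(-t-t^2/2\tau^2)$ on $t>0$. As $1/\tau\le\kappa$, its second moment and variance lie between positive constants depending on $\kappa$. All values of $\tau$ agree within a factor $\kappa$. Therefore, w.o.p., every field with $\|f_S\|\le L\|u^*\|$ satisfies

$$h\tau\le L',\qquad|c_3|\le L',\qquad\text{where }h=|c_1|+|c_2|\delta,\quad L'=C_1L, \tag{18}$$

for all $\delta\in[\delta_-,\delta_+]$.

*Step 2: the two effects.* For $M\ge1$ and every real $t$,
$$2f_it-t^2-M\pi_i(t)-f_i^2\mathbf 1\{i\in S\}\le X_i,$$
where, with $E_i=(|f_i|-|u_i^*|)_+$,
$$X_i=\begin{cases}\big(|f_i|-M(\delta_i-|\xi_i|)\big)_+^2,&i\notin S,\\ -\min\{E_i^2/4,\ M\delta_iE_i/2\},&i\in S.\end{cases}$$
The first case is a direct maximization. In the second, either $|f_i-t|\ge E_i/2$ or $|t|-|u_i^*|\ge E_i/2$.

We estimate the limiting mean of $X_i$, given $\delta_i=\delta$, under (18). Let $\varphi$ be the standard normal density, and assume $M\ge2\kappa^2L'$.

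Off $S$, we have $|f_i|\le h(1+|g_i|)$. At $|Z|=\tau-t$, the slack is $pt$ and the normal density is at most $\varphi(\tau)\exp(\tau t)$. The inactive part of the mean is thus at most
$$2\varphi(\tau)\,\mathbb E\int_0^\infty\big(h(1+|g_i|)-Mpt\big)_+^2\exp(\tau t)\,dt\le C\varphi(\tau)\frac{h^3}M.$$
Here $C$ is absolute, because $\tau t\le1+|g_i|$ wherever the integrand is nonzero.

For the active part, consider the event
$$\tau<Z\le\tau+\frac h{8L'},\qquad\tfrac12\le|g_i|\le1,\qquad c_1c_2g_i\ge0.$$
By (18), its probability is at least $c_0\varphi(\tau)h/L'$. On this event, $|c_1g_i+c_2\delta|\ge h/2$ and $(1+|c_3|)|u_i^*|\le h/4$, so $E_i\ge h/4$. Since $h\le\kappa L'\le8M\delta$, we get $X_i\le-h^2/64$. The active part of the mean is therefore at most $-c_0\varphi(\tau)h^3/(64L')$.

Choose $M=C_2L$ with $C_2$ large. Then the limiting mean of $X_i$ is nonpositive. On the compact set of coefficients given by (18), both $|X_i|$ and its Lipschitz constant are $O(1+g_i^2+v_i^2)$. Bernstein's inequality on a finite net gives $\sum_iX_i\le\varepsilon n$ uniformly, w.o.p. Consequently,

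$$2f^Ty-\|f_S\|^2\le\|y\|^2+M\pi(y)+\varepsilon n=:R(y)^2 \tag{19}$$

for all $y$ and all fields with $\|f_S\|\le L\|u^*\|$.

*Step 3: moving $y$ onto $S$.* Fix $L=26C_2$, so that $L^2>25M$. For small $\varepsilon$ and $y\in K$, we have $R(y)^2\le25M\|u^*\|^2<L^2\|u^*\|^2$.

The Gram matrix in Step 1 is nonsingular w.o.p. Hence there is a field $f$ such that $f_S$ has the same three moments as $y$. In particular, $f^Ty=\|f_S\|^2$. If $\|f_S\|>L\|u^*\|$, scale $f$ down until equality holds. The left-hand side of (19) is then at least $L^2\|u^*\|^2$, which is impossible. So (19) applies to $f$ itself and gives $\|f_S\|\le R(y)$.

Add to $f_S$ a vector of $R^S$ with zero moments, to obtain $\tilde y$ with $\|\tilde y\|=R(y)$. When the moments are fixed, $Q_+$ grows at least as fast as the squared norm. By (13),
$$Q_+(y)\le Q_+(\tilde y)-R(y)^2+\|y\|^2\le\lambda_+\|y\|^2+(\lambda_+-1)M\pi(y)+O(\varepsilon n).$$
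Also, $(g^Ty)^2/n\le(\beta^2+\varepsilon)R(y)^2$ and $\|w\|^2\le\beta^2$, w.o.p. Using $(a-a')_+^2\ge a^2/2-a'^2$ for $a,a'\ge0$, we find
$$Q_-(y)\ge\big(\tfrac12-\tfrac32\beta^2\big)\|y\|^2-\beta^2M\pi(y)-O(\varepsilon n).$$

The constant $M$ depends only on $\kappa$. By (17), we can choose $\ell_0(\kappa)\le1/9$ so that $(\lambda_+-1)M\le1/100$. Lemmas 3.3 and 3.2 now give (16). □

**Theorem 3.3.** *Under (14), Theorem 3.2(i) holds with $k_0=0$ for every $\omega\in(0,\omega^*)$. Thus $\omega^*$ is the threshold of the unmodified method of [16], in the sense of Theorem 3.2.*

*Proof.* For $u^{(0)}=0$, we have $W_0=u^{*T}Gu^*$. Theorem 3.1 and the bounds $\lambda_+\le2$ and $\omega\lambda_+<2$ give $N_0<N_1:=12\|u^*\|^2$ w.h.p.

Let $N(u),N(u')\le N_1$, and write $\bar b=b(u)+b(u')$. Apply (15) to the pairs $(u,u')$ and $(u^*+\sigma,u^*)$. Since $b$ is convex, this gives
$$\pi(d)\le\|\sigma\|^2+\bar b,\qquad\pi(\sigma/2)\le\tfrac14\|\sigma\|^2+\tfrac12\bar b.$$
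Both $d$ and $\sigma/2$ therefore lie in $K$. Use the upper bound in (16) for $d$ and the lower bound for $\sigma/2$. We obtain
$$H(u,u')\ge\Big(\frac2\omega\min_i\alpha_i-\lambda_+\Big)\|d\|^2+\tfrac14\|\sigma\|^2+\tfrac14\bar b-5\varepsilon n\ \ge\ c\,(N(u)+N(u'))-5\varepsilon n,$$
where $c>0$ does not depend on $\varepsilon$.

Take $\varepsilon=c\varepsilon_1/10$, with $\varepsilon_1$ from the proof of Theorem 3.2. This proves (7), with constant $c/2$, when $\max\{N(u),N(u')\}\ge\varepsilon_1n$. The remaining pairs were treated in that proof. Lemma 3.1 completes the argument. □

## 4 Examples

In our model, the classical bound tends to $\omega_c=2/(1+\sqrt\rho)^2$. We compare $\omega^*$ with $\omega_c$ and with the Marchenko–Pastur prediction $2/(1+\beta)^2$.

**Two phases.** On the sphere, the inequality $(a+\beta t)^2\le(1+\beta)(a^2+\beta t^2)$ gives
$$F(\eta,t)\le(1+\beta)^2+\eta^T\Lambda\eta,\qquad\Lambda=\bar\zeta\bar\zeta^T-(1+\beta)\bar w\bar w^T-\beta(1+\beta)I.$$
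The two sides agree to second order at $(0,1)$. Hence $\lambda_+=(1+\beta)^2$ if and only if $\Lambda$ is negative semidefinite. This is a transition of the type studied by Baik, Ben Arous and Péché [3].

For $\bar u=0$ and constant $\delta$, every pair $\tau>0$, $\beta\in(0,1)$ arises from (3) with suitable $\rho$ and $r$. In that case $\lambda_+\ge\|\bar\zeta\|^2=\beta^2\tau^2$. Treating $S$ as independent of $A$ can therefore overestimate the threshold by any factor. The reason is that active rows are selected for their alignment with $x^*$.

**Many constraints.** Let $\bar u=0$ and $\rho\ge1$. The bound $\mathbb P(|Z|>t)\le\exp(-t^2/2)$ and Jensen's inequality give $\|\bar\zeta\|^2\le2\beta^2\log(\rho/\beta^2)$. Since $\lambda_+\le\|\bar\zeta\|^2+4$, we have

$$\omega^*\ge\frac2{5+2\log\rho}\quad\text{for every }r, \tag{20}$$

whereas $\omega_c$ is of order $1/\rho$.

If $\delta_i=2r\sqrt{\log\rho}$, then $\ell\to0$ as $\rho\to\infty$. Theorem 3.3 then applies for large $\rho$, with $\kappa=1$. By (17), the threshold of the unmodified method tends to 2, while $\omega_c$ tends to 0.

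**Narrow intervals.** The last result shows that Theorem 3.3 cannot hold for all parameters.

**Theorem 4.1.** *Let $\bar u=0$ and $k_0=0$. Fix $\rho$, the law of $\delta$, and $\omega>\omega_c$. If $r$ is sufficiently large, then w.h.p. $\{x^{(k)}\}$ does not converge to $x^*$.*

*Proof.* Let $\mu$ be the limiting spectral law of $A^TA$. Its support has right endpoint $(1+\sqrt\rho)^2>2/\omega$. We can therefore fix $k$ such that
$$\int(1-\omega\lambda)^{2k}(1-\omega\lambda/2)\,d\mu(\lambda)<-1.$$
With $\delta$ replaced by zero, the iteration is linear, and $x^{(k)}=(I-\omega A^TD^{-1}A)^kx^0$. The right-hand side of (6) at step $k$ then equals
$$x^{(k)T}\big(I-\tfrac\omega2A^TD^{-1}A\big)x^{(k)},$$
which is below $-r^2n$ w.h.p.

Restoring $\delta$ changes the first $k+1$ iterates by $O(\sqrt n)$, with a constant independent of $r$. Since $\Phi(u^*)\ge0$, we get
$$W(u^{(k)},u^{(k+1)})\le-r^2n+C(1+r)n<0$$
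for large $r$. This energy never increases. Convergence to $x^*$ would imply $u^{(j)}\to u^*$, and so would force the energy to zero. □

For $\rho\ge4$, the bound (20) exceeds $\omega_c$. With large $r$, there are thus values of $\omega$ for which the unmodified method fails, although a bounded number of short initial steps restores linear convergence.

## 5 Conclusion

For dense Gaussian problems, we have computed the convergence threshold of the parallel relaxation method. The value $2/\lambda_+$ is exact for all model parameters after a bounded warm-up, and exact for the original method under (14). In both cases the statement of failure excludes a countable set of parameters. The limiting local convergence factor is smallest at $\omega=2/(\lambda_++\lambda_-)$.

We have not evaluated $\ell_0(\kappa)$, nor found the threshold without warm-up between the regimes of Theorems 3.3 and 4.1. The proofs use Gaussian entries, so they do not cover the sparse matrices tested in [16].
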